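# Two-layer neural networks with values in a Sobolev space: sharp uniform approximation rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-layer ReLU networks from a Hilbert space to $H^1(\mathbb T^d)$, $d\ge2$, in the Riesz space framework of Korolev. Lattice operations in $H^1$ are weakly-* sequentially continuous, and the Monte-Carlo rate $n^{-1/2}$ holds for every fixed input distribution. We show that, uniformly over the unit ball, networks with $n$ neurons and bounded weights can only guarantee the rate $n^{-1/d}$, even in the weak-* metric. The obstruction comes from locally decodable codes. More generally, we determine the exact exponents in the trade-off between width, weight and accuracy, in the weak-* metric and in every $H^r$ norm, $0\le r\le1$. For $r<1$, polynomially large weights restore the Monte-Carlo rate. For $r=1$, uniform approximation fails whatever the weights.

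## 1 Introduction

Let $\mathcal X$ and $\mathcal Y$ be Banach spaces and suppose that $\mathcal Y$ is a Riesz space. A $\mathcal Y$-valued two-layer ReLU network is a map
$$g(x)=\sum_{i=1}^n\alpha_i(K_ix)_+,\qquad x\in\mathcal X,\tag{1.1}$$
where $\alpha_i\in\mathbb R$ and the $K_i\colon\mathcal X\to\mathcal Y$ are linear operators of norm at most one. We call $n$ the *width* and $\sum_i|\alpha_i|$ the *weight* of the network. Replacing the sum with an integral against a finite measure gives the variation norm space $\mathcal F_1$.

The case $\mathcal Y=\mathbb R$ is well understood [1–4]. If $\mathcal X$ is a Hilbert space, every $f\in\mathcal F_1$ can be approximated with the Monte-Carlo rate $n^{-1/2}$, uniformly on the unit ball, by networks of weight at most $\|f\|_{\mathcal F_1}$. The bound on the weight matters because this is the quantity that regularised training controls.

Networks of the form (1.1) were introduced by Korolev [5], who obtained Monte-Carlo rates in a metric $d_*$ that induces the weak-* topology on bounded subsets of $\mathcal Y$. His sampling argument treats one input, or one input distribution, at a time. The framework requires weakly-* continuous lattice operations, and the approximation theorems assume that they are $1$-Lipschitz with respect to $d_*$. The examples given are sequence spaces and Lipschitz spaces. Whether the weak-* topology can be avoided is left open there.

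Later works [6–8] obtain rates in norm for networks whose neurons are scalar ridge functions multiplied by fixed vectors. That model is more restrictive. Between Hilbert spaces, its variation space contains a linear operator only if the operator is trace class [6], whereas (1.1) represents every bounded linear operator with two neurons. We are not aware of a published lower bound showing that (1.1) can miss the Monte-Carlo rate for Hilbert space inputs.

Our goal is to find out how far the rates of [5] extend to uniform approximation with outputs in a Sobolev space, the usual setting for partial differential equations. For $\mathcal X=\ell^2$ and $\mathcal Y=H^1(\mathbb T^d)$, $d\geq 2$, we determine all the exponents. For width $n$ and weight at most $B\ge1$, put
$$R:=n^{1/d}B.$$
Up to an arbitrarily small loss in the exponents, the worst-case uniform error on the unit ball of $\mathcal F_1$ is as follows.

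| Error measured in | Worst-case error |
|---|---|
| weak-* metric $d_*$ | $R^{-1}$ |
| $H^r$, $0\le r<1$ | $n^{-1/2}+R^{-(1-r)}$ |
| $H^1$ | $1$ |

In particular, with bounded weights, accuracy $\delta$ in $d_*$ requires $\delta^{-d+o(1)}$ neurons. This is not the cost of discretising the output. The operators $K_i$ may have any rank, and the lower bound already holds for one number, the spatial mean of the output.

The target function in the lower bound reads a message from its input through a locally decodable code [9, 10]. Each message bit is paired with a frequency in a small group of input variables. A bound on the Sobolev norm prevents a neuron from changing its frequency quickly in space, so a narrow network misses most of the bits.

Locally decodable codes were used by Briët, Naor and Regev [11] to disprove cotype inequalities for tensor products, and we borrow the idea that they obstruct random sampling. We need to exclude *all* networks rather than sampled ones. For this we use that a ridge function has its Fourier transform on a line, as in [12]. Our upper bounds adapt the multilevel Monte-Carlo method of Heinrich [13].

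Section 2 fixes the setting. Section 3 contains the lower bounds and Section 4 the matching upper bounds. Probabilistic tools are collected in Appendix A.

**Main contributions.**

- We construct an $\mathcal F_1$ function for which networks of bounded weight suffer from the curse of the spatial dimension (Theorem 3.5).
- We show that no choice of weights gives uniform convergence in the norm of $H^1$ (Theorem 3.7).
- We prove matching upper bounds (Theorem 4.3), which identify the weight needed for the Monte-Carlo rate.
- For $\mathcal Y=W^{1,p}$, $d\ge3$ and bounded weights, we show that the uniform Monte-Carlo rate in $d_*$ holds if $p>d$ and fails by a power of $n$ if $p<d$ (Corollary 4.5).

**Notation.** Throughout, $d\ge2$, $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $1<p<\infty$ and $\bar p:=\max\{p,2\}$. Inputs are denoted by $x$ and points of the torus by $t$. The Euclidean norm is $|\cdot|$. Constants in $\lesssim$ may depend on $d,p,r,\varepsilon$ and on the parameter $\ell$ of Section 3, but not on $n$ or $B$.

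## 2 Variation norm spaces with Sobolev values

Let $\mathcal X=\ell^2$. Let $\mathcal Y=W^{1,p}(\mathbb T^d)$, with norm $(\|u\|_{L^p}^p+\|\nabla u\|_{L^p}^p)^{1/p}$ and the almost everywhere order. Since $\nabla(u_+)=\mathbf 1_{u>0}\nabla u$, this is a Riesz space and $\|u_+\|\le\|u\|$. It is reflexive, so its weak and weak-* topologies coincide.

**Proposition 2.1.** *Lattice operations in $\mathcal Y$ are weakly-\* sequentially continuous.*

*Proof.* If $u_k\rightharpoonup u$, then $u_k\to u$ in $L^p$ by Rellich's theorem, so $(u_k)_+\to u_+$ in $L^p$. The sequence $(u_k)_+$ is bounded in $\mathcal Y$, hence it converges weakly. ∎

Let $\eta_1=1,\eta_2,\dots$ be the real trigonometric system, normalised in the predual of $\mathcal Y$ and ordered by the maximum norm of the frequency. Following [5], set
$$\|u\|_*=d_*(u,0):=\sum_{i\ge1}2^{-i}\Big|\int\eta_iu\,dt\Big|.$$
Since $\|\eta_i\|_{L^\infty}\lesssim i$, we have
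$$\tfrac12\Big|\int u\,dt\Big|\le\|u\|_*\lesssim\|u\|_{L^1}.\tag{2.1}$$

Let $\mathbb B_{\mathcal L}$ be the unit ball of $\mathcal L(\mathcal X;\mathcal Y)$ with the weak-* topology. It is compact and metrisable, and $K\mapsto(Kx)_+$ is weakly continuous on it by Proposition 2.1.

**Definition 2.2** (Variation norm [5])**.** For $f\colon\mathcal X\to\mathcal Y$, the norm $\|f\|_{\mathcal F_1}$ is the smallest total variation of a signed measure $a$ on $\mathbb B_{\mathcal L}$ such that
$$f(x)=\int_{\mathbb B_{\mathcal L}}(Kx)_+\,da(K)\qquad\text{for all }x\in\mathcal X.$$
If such a measure exists, the minimum is attained by weak-* compactness.

**Definition 2.3** (Uniform error)**.** Let $\Sigma_{n,B}$ be the set of networks (1.1) with $\sum_i|\alpha_i|\le B$. For a norm $\|\cdot\|_Z$ on $\mathcal Y$, define
$$\mathcal E_Z(f;n,B):=\inf_{g\in\Sigma_{n,B}}\ \sup_{\|x\|\le1}\|f(x)-g(x)\|_Z,\qquad \mathcal E_Z(n,B):=\sup_{\|f\|_{\mathcal F_1}\le1}\mathcal E_Z(f;n,B).$$
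We write $\mathcal E_*$ for the norm $\|\cdot\|_*$. We always assume $1\le B<\infty$ and put $R=n^{1/d}B$.

**Remark 2.4.** Let $p=2$ and let $\mu$ be a probability measure on $\mathcal X$ with finite second moment. The Bochner space $L^2_\mu(\mathcal X;H^1)$ is a Hilbert space, so independent sampling gives the rate $n^{-1/2}$ in it, with weight $\|f\|_{\mathcal F_1}$. The inputs that witness a slower uniform rate must therefore depend on the network.

**Remark 2.5** (Orthogonal sums)**.** Suppose that $f_1,f_2,\dots$ are $\mathcal F_1$ functions on mutually orthogonal subspaces of $\mathcal X$, with orthogonal projections $P_j$. Then $f=\sum_j\gamma_jf_j\circ P_j$ satisfies $\|f\|_{\mathcal F_1}\le\sum_j|\gamma_j|\|f_j\|_{\mathcal F_1}$, and $f=\gamma_jf_j$ on the $j$-th subspace. We use this to merge countably many examples into one.

## 3 Lower bounds

### 3.1 Codes and frequencies

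Fix an integer $\ell>4d$. Let $q$ be a power of $2^d$ that is sufficiently large in terms of $\ell$, $d$ and $p$, and let $\mathbb F$ be the field with $q$ elements. Put
$$m:=q^\ell,\qquad M:=m^{1/d}\in\mathbb N,\qquad D:=q^3,\qquad\kappa:=M^{-1-d/2+d/\bar p}\le M^{-1}.$$
Choose $I\subset\mathbb F$ with $\lfloor q/\ell\rfloor$ elements and let $\Omega:=I^\ell$. Then $N:=|\Omega|\ge(2\ell)^{-\ell}m$. For $\xi\in\{\pm1\}^\Omega$ and $S\subset\Omega$, write $\chi_S(\xi):=\prod_{\omega\in S}\xi_\omega$.

The first lemma is the standard local decoding of Reed–Muller codes [10].

**Lemma 3.1.** *There are functions $c_y\colon\{\pm1\}^\Omega\to\{\pm1\}$, $y\in\mathbb F^\ell$, each of the form $\chi_S$, such that*
$$\prod_{\lambda\in\mathbb F\setminus\{0\}}c_{\omega+\lambda y}(\xi)=\xi_\omega\qquad\text{for all }\omega\in\Omega,\ y\in\mathbb F^\ell.$$

*Proof.* Write $\xi_\omega=(-1)^{b_\omega}$ with $b_\omega\in\mathbb F_2\subset\mathbb F$. Let $P$ be the polynomial of degree less than $|I|$ in each variable with $P(\omega)=b_\omega$ on $\Omega$. It depends linearly on $b$ and has total degree at most $q-2$.

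Since $\sum_{\lambda\in\mathbb F}\lambda^j=0$ for $0\le j\le q-2$, we have $\sum_{\lambda\in\mathbb F}P(\omega+\lambda y)=0$. In characteristic two this says that $\sum_{\lambda\ne0}P(\omega+\lambda y)=b_\omega$. Take an $\mathbb F_2$-linear projection $\operatorname{pr}\colon\mathbb F\to\mathbb F_2$ and set $c_y(\xi):=(-1)^{\operatorname{pr}P(y)}$. ∎

Next, choose unit vectors $e_\omega\in\mathbb R^D$, $\omega\in\Omega$, with $|e_\omega\cdot e_{\omega'}|\le1/(4q)$ for $\omega\ne\omega'$. Normalised random sign vectors have this property with probability at least $1-2q^{2\ell}e^{-q/32}>0$, by Hoeffding's inequality. Put $\theta_\omega:=6q\,e_\omega$. Gershgorin's theorem gives
$$\Big|\sum_\omega\beta_\omega\theta_\omega\Big|\ge\frac{6q}{\sqrt2}\,|\beta|\qquad\text{if $\beta$ has at most $2q$ non-zero entries.}\tag{3.1}$$

We say that $u\in\mathbb R^D$ *resonates* with $S\subset\Omega$ if $1\le|S|\le q$ and
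$$\Big|\mu u+\sum_{\omega\in S}\pm\theta_\omega\Big|\le q$$
for some $\mu\in\mathbb R$ and some choice of signs.

**Lemma 3.2.** *Every $u\in\mathbb R^D$ resonates with at most one set.*

*Proof.* Suppose that $|\mu u+A|\le q$ and $|\mu'u+A'|\le q$, where $A,A'$ are signed sums over sets $S\ne S'$. By symmetry we may assume that $\mu'=s\mu$ with $|s|\le1$. Then $|A'-sA|\le2q$.

If $S'\not\subset S$, some $\theta_\omega$ has coefficient $\pm1$ in $A'-sA$. If $S'\subsetneq S$, one coefficient has modulus $|s|$ and another has modulus at least $1-|s|$. In both cases some coefficient has modulus at least $1/2$. By (3.1), $|A'-sA|\ge3q/\sqrt2>2q$, a contradiction. ∎

### 3.2 Test distributions and the target function

For $G\subset\Omega$, generate a random input as follows.

1. Let $v$ be a standard Gaussian vector in $\mathbb R^D$.
2. Given $v$, let $\xi_\omega\in\{\pm1\}$, $\omega\in\Omega$, be independent, with mean $\frac12\cos(\theta_\omega\cdot v)$ if $\omega\in G$ and mean zero otherwise.
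3. Let $w\in\{\pm1\}^{\mathbb F^\ell}$ be uniform and independent of $(v,\xi)$, and put $w'_y:=w_yc_y(\xi)$.

The input is
$$x=\big(\kappa,\ \kappa v,\ m^{-1/2}w,\ m^{-1/2}w'\big)\in\mathbb R^{1+D+2m}.\tag{3.2}$$
Denote the expectation by $\mathbb E_G$ and put $\Delta_G:=\mathbb E_G-\mathbb E_\emptyset$. Note that $\mathbb E_G|x|^2=\kappa^2(1+D)+2\le3$.

A scalar neuron can distinguish these two distributions only through resonance.

**Lemma 3.3.** *Let $U=\beta+u\cdot v+h\cdot w+h'\cdot w'$, and let $\rho$ be the sum of the absolute values of all its coefficients. If $u$ resonates with no subset of $G$, then*
$$|\Delta_GU_+|\le2^{-q/2}\rho.$$

*Proof.* Fix $\mu\in\mathbb R$. Averaging over $w$ alone gives
$$\mathbb E_w\,e^{i\mu(h\cdot w+h'\cdot w')}=\prod_y\big(\cos\mu h_y\cos\mu h'_y-c_y(\xi)\sin\mu h_y\sin\mu h'_y\big)=\sum_{S\subset\Omega}b_S\chi_S(\xi).$$
In each factor the absolute values of the two coefficients sum to at most one. Hence $\sum_S|b_S|\le1$.

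The term $S=\emptyset$ contributes equally to $\mathbb E_Ge^{i\mu U}$ and $\mathbb E_\emptyset e^{i\mu U}$. A non-empty $S$ contributes nothing under $\mathbb E_\emptyset$, and nothing under $\mathbb E_G$ unless $S\subset G$. In that case,
$$\mathbb E_G\big[e^{i\mu u\cdot v}\chi_S(\xi)\big]=2^{-|S|}\,\mathbb E\Big[e^{i\mu u\cdot v}\prod_{\omega\in S}\cos(\theta_\omega\cdot v)\Big]=2^{-|S|}\operatorname*{avg}_{\pm}\exp\Big(-\tfrac12\Big|\mu u+\sum_{\omega\in S}\pm\theta_\omega\Big|^2\Big).$$
This is at most $2^{-q}$ if $|S|>q$. Otherwise it is at most $e^{-q^2/2}\le2^{-q}$, because $u$ does not resonate with $S$. Thus $|\Delta_Ge^{i\mu U}|\le2^{-q}$ for all $\mu$.

Under both distributions, $\mathbb EU=\beta$ and $\mathbb EU^2\le\rho^2$. In particular, $|\Delta_G\cos\mu U|\le\mu^2\rho^2$. Using $z_+=(z+|z|)/2$ and $|z|=\frac1\pi\int_{\mathbb R}(1-\cos\mu z)\mu^{-2}d\mu$, we get
$$|\Delta_GU_+|\le\frac1{2\pi}\int_{\mathbb R}\min\{2^{-q}\mu^{-2},\rho^2\}\,d\mu=\frac2\pi\,2^{-q/2}\rho.\qquad∎$$

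We now construct a function that distinguishes the two distributions for every large $G$. Fix $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$ and $\psi=1$ on a set of measure at least $0.99$. Divide $\mathbb T^d$ into $m$ cubes of side $1/M$ and label them by $y\in\mathbb F^\ell$. Let $\psi_y$ be the translate of $\psi(M\cdot)$ supported in cube $y$.

For $\omega\in\Omega$ and $s\in\mathbb R$, define $K_{\omega,s}\colon\mathbb R\times\mathbb R^D\times\mathbb R^m\times\mathbb R^m\to\mathcal Y$ by
$$K_{\omega,s}(x^0,x^1,x^2,x^3):=\theta_\omega\cdot x^1-sx^0+\frac\pi2\kappa\sqrt m\sum_y\psi_y\sum_{\lambda\ne0}(x^2-x^3)_{\omega+\lambda y}.$$
With $T:=10\pi q$, let
$$f_{\ell,q}(x):=-\frac1N\sum_{\omega\in\Omega}\int_{-T}^T(K_{\omega,s}x)_+\cos s\,ds.$$

We use two bounded periodic test functions. The first is $\zeta^0:=1$. The second, $\zeta^1$, equals $1$ where $\psi=1$, vanishes where $0<\psi<1$, and is a negative constant where $\psi=0$, chosen so that $\int\zeta^1=0$.

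**Proposition 3.4.** *We have $\|f_{\ell,q}\|_{\mathcal F_1}\le Cq^2$, where $C$ depends only on $d$ and $p$. If $|G|\ge N/2$, then*
$$\int\zeta^j(Mt)\,\Delta_Gf_{\ell,q}(x)(t)\,dt\ge\kappa/20,\qquad j=0,1.$$

*Proof.* The $\psi_y$ have disjoint supports and $\bar p\ge2$, so
$$\Big\|\sum_y\beta_y\psi_y\Big\|_{W^{1,p}}\le C\Big\|\sum_y\beta_y\psi_y\Big\|_{W^{1,\bar p}}\le CM^{1-d/\bar p}|\beta|=\frac{C|\beta|}{\kappa\sqrt m}.$$
For $\lambda\ne0$, the map $y\mapsto\omega+\lambda y$ is a permutation of $\mathbb F^\ell$. Hence $\|K_{\omega,s}\|\le Cq$ for $|s|\le T$, which gives the first claim.

For any $T\in2\pi\mathbb N$ we have
$$\Lambda(z):=-\int_{-T}^T(z-s)_+\cos s\,ds=(\cos z-1)\,\mathbf 1_{|z|\le T}.\tag{3.3}$$
So for $x$ as in (3.2) and $t$ in cube $y$,
$$f_{\ell,q}(x)(t)=\frac\kappa N\sum_\omega\Lambda\big(\theta_\omega\cdot v+\pi\psi_y(t)k_{\omega,y}\big),\qquad k_{\omega,y}:=\sum_{\lambda\ne0}\tfrac12(w-w')_{\omega+\lambda y}.$$
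It follows that $|\Delta_Gf_{\ell,q}(x)(t)|\le2\kappa$ everywhere. Where $\psi_y(t)=0$, the value depends only on $v$, so $\Delta_Gf_{\ell,q}(x)(t)=0$.

Suppose that $\psi_y(t)=1$. The number $\frac12(w-w')_z$ is $0$ if $c_z(\xi)=1$ and $\pm1$ otherwise. Hence $|k_{\omega,y}|\le q$, and $(-1)^{k_{\omega,y}}=\xi_\omega$ by Lemma 3.1. The summand indexed by $\omega$ therefore equals $\xi_\omega\cos(\theta_\omega\cdot v)-1$, unless $|\theta_\omega\cdot v|>9\pi q$. This event has probability less than $10^{-4}$, and on it the two expressions differ by at most $2$.

The mean of $\xi_\omega\cos(\theta_\omega\cdot v)$ under $\mathbb E_G$ is $\frac12\mathbb E\cos^2(\theta_\omega\cdot v)\ge\frac14$ if $\omega\in G$, and zero otherwise. Thus
$$\Delta_Gf_{\ell,q}(x)(t)\ge\kappa\big(\tfrac18-4\cdot10^{-4}\big)\ge\kappa/10.$$
Both integrals are consequently at least $(0.099-0.02)\kappa\ge\kappa/20$. ∎

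### 3.3 Networks with a weight constraint

**Theorem 3.5** (Width–weight lower bound)**.** *Let $\mathcal Y=W^{1,p}(\mathbb T^d)$. There exists $f$ with $\|f\|_{\mathcal F_1}\le1$ such that, for every $\varepsilon>0$ and all $n,B\ge1$,*
$$\mathcal E_*(f;n,B)\gtrsim R^{-1-d/2+d/\bar p-\varepsilon}.$$
*If $p=2$, then also $\mathcal E_{H^r}(f;n,B)\gtrsim R^{r-1-\varepsilon}$ for $0\le r\le1$.*

*Proof.* Using Remark 2.5, combine the functions $f_{\ell,q}$, for all admissible $\ell$ and $q$, with coefficients $c\,2^{-\ell}q^{-9/4}$. Since $q$ runs through powers of $2^d$, Proposition 3.4 gives $\|f\|_{\mathcal F_1}\le1$ if $c>0$ is small.

Fix $\ell$ and $g\in\Sigma_{n,B}$. Let $q$ be the smallest admissible value for which
$$(2q^4R)^d\le\tfrac12(2\ell)^{-\ell}q^\ell.\tag{3.4}$$
Then
$$q\lesssim R^{d/(\ell-4d)},\qquad R\le M\lesssim q^4R.\tag{3.5}$$
We restrict $f$ and $g$ to the subspace on which $f_{\ell,q}$ is defined.

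*Step 1: freezing the frequencies.* On inputs (3.2), the $i$-th neuron of $g$ has pre-activation
$$K_ix(t)=\beta_i(t)+\kappa\,u_i(t)\cdot v+h_i(t)\cdot w+h_i'(t)\cdot w'.$$
Since $\|K_i\|\le1$, each of the $1+D+2m$ coefficient functions has $L^1$ norm at most one, and $\|u_i\cdot v\|_{W^{1,p}}\le|v|$.

Let $L:=\lceil q^4B\rceil$. Divide the torus into $L^d$ equal cubes, and let $\bar u_i$ be equal on each cube to the mean of $u_i$ over that cube. Poincaré's inequality gives $\|(u_i-\bar u_i)\cdot v\|_{L^1}\lesssim|v|/L$. Let $\bar g$ be obtained from $g$ by replacing each $u_i$ with $\bar u_i$. For every $G$,
$$\mathbb E_G\|g(x)-\bar g(x)\|_{L^1}\lesssim\kappa B\sqrt D/L\le\kappa q^{-5/2}.$$

*Step 2: removing the resonances.* The functions $\bar u_1,\dots,\bar u_n$ take at most $nL^d\le(2q^4R)^d\le N/2$ values in total, by (3.4). Each value resonates with at most one set, by Lemma 3.2. Delete from $\Omega$ one element of each such set, and call the remainder $G$. Then $|G|\ge N/2$, and no $\bar u_i(t)$ resonates with a subset of $G$.

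Apply Lemma 3.3 to every neuron of $\bar g$ at every $t$, and integrate. Together with Step 1, this yields
$$\|\Delta_Gg(x)\|_{L^1}\lesssim\kappa q^{-5/2}+B(1+D+2m)2^{-q/2}\lesssim\kappa q^{-5/2}.$$
The last inequality holds because $B\le M$, and $M$, $D$, $m$ and $1/\kappa$ are fixed powers of $q$.

*Step 3: comparison with the target.* For large $q$, Proposition 3.4 and Step 2 give
$$\Delta_G\int\zeta^j(Mt)\,\big(f(x)-g(x)\big)(t)\,dt\ \ge\ \frac{c\,2^{-\ell}}{20}\kappa q^{-9/4}-C\kappa q^{-5/2}\ \gtrsim\ \kappa q^{-9/4}.$$
The map $f-g$ is positively one-homogeneous, and $\mathbb E|x|\le\sqrt3$ under both distributions. Therefore
$$\sup_{\|x\|\le1}\Big|\int\zeta^j(Mt)\,\big(f(x)-g(x)\big)(t)\,dt\Big|\gtrsim\kappa q^{-9/4}.$$
By (3.5), the right-hand side is $\gtrsim R^{-1-d/2+d/\bar p-\varepsilon}$ once $\ell$ is large in terms of $\varepsilon$.

Taking $j=0$ and using (2.1) proves the first claim. The frequencies of $\zeta^1(M\cdot)$ lie in $M\mathbb Z^d\setminus\{0\}$, so $\|\zeta^1(M\cdot)\|_{H^{-r}}\lesssim M^{-r}\le R^{-r}$. Taking $j=1$ proves the second claim. ∎

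### 3.4 Networks with arbitrary weights

In this subsection $p=2$ and the bounds do not depend on $B$. The first one uses a counting argument of a familiar kind, cf. [14].

**Proposition 3.6.** *There exists $f$ with $\|f\|_{\mathcal F_1}\le1$ such that $\mathcal E_{L^2}(f;n,B)\gtrsim n^{-1/2-\varepsilon}$ for every $\varepsilon>0$ and all $n,B$.*

*Proof.* Let $k\ge1$ and consider scalar networks $\gamma(v)=\sum_{i=1}^n\pm(\beta_i+u_i\cdot v)_+$ on $\{\pm1\}^k$. By Sauer's lemma, $2^k$ linear forms on $\mathbb R^j$ have at most $(2^k+1)^j$ patterns of positivity. Apply this first to each neuron. Then apply it to the output, which is linear in the parameters once the signs and activation patterns are fixed. This shows that there are at most
$$2^n(2^k+1)^{2n(k+1)}\le e^{3n(k+1)^2}$$
sets of the form $\{\gamma>0\}$.

A random $h\colon\{\pm1\}^k\to\{\pm1\}$ agrees with a given pattern at more than three quarters of the points with probability at most $\exp(-2^k/8)$. So there is $h$ such that every network $\gamma$ of width $n\le2^k/(25(k+1)^2)$ satisfies $|h-\gamma|\ge1$ on at least a quarter of the cube.

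By Parseval's identity, the Fourier–Walsh coefficients of $h$ have absolute sum at most $2^{k/2}$. Each character can be written as $\cos(\frac\pi2\sum_{j\in S}(1-v_j))$. By (3.3) with $T=2\pi k$, it is the value at $(1,v)$ of a scalar function of variation norm $\lesssim k^2$. Hence there is $f_k$ on $\mathbb R^{k+1}$, whose values are constant functions, with
$$\|f_k\|_{\mathcal F_1}\lesssim1,\qquad f_k(1,v)=k^{-2}2^{-k/2}h(v).$$
Combine the $f_k$ with coefficients $ck^{-2}$.

Given $n$, take the smallest $k$ with $2^k\ge25n(k+1)^2$. For $g$ of width $n$ and almost every $t$, the map $v\mapsto g(1,v)(t)$ is a scalar network of width $n$. Averaging over $v$ and $t$ gives
$$\max_v\|f(1,v)-g(1,v)\|_{L^2}\gtrsim k^{-4}2^{-k/2}.$$
Since $|(1,v)|=\sqrt{k+1}$ and $2^k\lesssim n\log^2(2n)$, the claim follows. ∎

**Theorem 3.7** (No approximation in norm)**.** *There exists $f$ with $\|f\|_{\mathcal F_1}\le1$ such that $\mathcal E_{H^1}(f;n,B)\ge1/8$ for all $n$ and $B$.*

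*Proof.* Identify $\mathcal X$ with $H^1\oplus\bigoplus_{N\ge1}\mathbb R^N$. Let $\omega_N$ be independent and uniform in $\{1,\dots,N\}$, and put
$$f\big(w,(v^N)_N\big):=\tfrac12\,\mathbb E\Big(w+\sum_N2^{-N}v^N_{\omega_N}\Big)_+.$$
Then $\|f\|_{\mathcal F_1}\le1$.

Let $g$ have width $n$ and uniform $H^1$ error $\mathcal E$. Take $N=4n$, set $v^N=2^Nv$ and set the other blocks to zero. On this subspace,
$$f(w,v)=\frac1{2N}\sum_{j=1}^N(w+v_j)_+,\qquad g(w,v)=\sum_{i=1}^n\alpha_i(T_iw+u_i\cdot v)_+,$$
with bounded operators $T_i$ on $H^1$ and $u_i\in H^1(\mathbb T^d;\mathbb R^N)$.

Fix $t$. The orthogonal complement of $u_1(t),\dots,u_n(t)$ has dimension at least $3n$, so it contains a vector $z$ with $3n$ coordinates equal to $1$. Choose $v_0$ with $|v_0|<1$ that is orthogonal to none of the non-zero $u_i(t)$. The vectors $v=v_0+z$ and $v'=v_0-z$ have the following properties:

- $v$ has at least $3n$ positive coordinates, and $v'$ has at least $3n$ negative coordinates;
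- $\operatorname{sign}(u_i(t)\cdot v)=\operatorname{sign}(u_i(t)\cdot v')$ for all $i$.

Both properties survive small perturbations, so we may take $v,v'$ with non-zero rational coordinates. There are countably many such pairs. Hence one pair works for all $t$ in a set $E$ of positive measure.

Let $\varphi$ be smooth with $\|\varphi\|_{L^2}=1$, and put $w_k(t):=\varphi(t)\sin(2\pi kt_1)/(\sqrt2\pi k)$. Then $w_k\to0$ uniformly, the gradients $\nabla w_k$ are uniformly bounded, and
$$\|w_k\|_{H^1}\to1,\qquad\|\nabla w_k\|_{L^2(E)}\to\|\varphi\|_{L^2(E)}.$$
Since $w_k\rightharpoonup0$ in $H^1$, we also have $T_iw_k\to0$ in $L^2$.

Fix $\delta>0$. Let $E_k\subset E$ be the set on which $T_iw_k+\delta u_i\cdot v$ and $T_iw_k+\delta u_i\cdot v'$ have the same sign for every $i$. Then $|E\setminus E_k|\to0$, and almost everywhere on $E_k$,
$$|\nabla g(w_k,\delta v)-\nabla g(w_k,\delta v')|\le\delta\sum_i|\alpha_i|\,\big|\nabla\big(u_i\cdot(v-v')\big)\big|.$$
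On the other hand, for large $k$,
$$\nabla f(w_k,\delta v)-\nabla f(w_k,\delta v')=\vartheta\,\nabla w_k,\qquad\vartheta\ge\frac{3n-n}{2N}=\frac14.$$
Taking norms in $L^2(E_k)$ and letting $k\to\infty$ gives $\frac14\|\varphi\|_{L^2(E)}\le2\mathcal E+O(\delta)$. Finally, let $\delta\to0$ and let $\varphi\to|E|^{-1/2}\mathbf 1_E$ in $L^2$. ∎

## 4 Upper bounds

By the Hahn–Jordan decomposition, it suffices to approximate $f(x)=\mathbb E(Kx)_+$, where $K$ is a random element of $\mathbb B_{\mathcal L}$, with at most $n/2$ neurons and weight at most $B$. We assume this form throughout. Suprema over $x$ are taken over the unit ball.

### 4.1 Independent sampling

Regard functions on $\mathbb T^d$ as periodic functions on $\mathbb R^d$. Let $A_ju(t)$ be the mean of $u$ over the cube with centre $t$ and side $2^{-j}$. Let $\Gamma_j:=2^{-j}\mathbb Z^d/\mathbb Z^d$, and let $Q_{j,z}$ be the cube with centre $z$ and side $2^{2-j}$. The cubes $Q_{j,z}$, $z\in\Gamma_j$, cover the torus $4^d$ times. Put
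$$\tau_k:=\sum_{j=0}^k2^{j(d/\bar p-1)}.$$

**Lemma 4.1.** *Let $j,k\ge0$.*

(i) *$A_k$ is a contraction on $W^{1,p}$, and $\|u-A_ku\|_{L^p}\lesssim2^{-k}\|u\|_{W^{1,p}}$.*

(ii) *Let $p\ge2$. Then $|A_ku(t)|\lesssim\tau_k\|u\|_{W^{1,p}}$. If $k\ge j-1$ and $|t-z|_\infty\le2^{-j}$, then*
$$|A_ku(t)-A_ju(z)|\lesssim\tau_{\max\{j,k\}}\|\nabla u\|_{L^p(Q_{j,z})}.$$

(iii) *Let $\|K\|\le1$ and define $a_k(t)\in\mathcal X$ by $\langle a_k(t),x\rangle=A_kKx(t)$. Then $\int\|a_k(t)\|^2dt\lesssim\tau_k^2$.*

*Proof.* Part (i) holds because $A_k$ averages translations of length $\lesssim2^{-k}$.

Let $Q'\subset Q$ be cubes with sides comparable to $2^{-j}$, and let $1\le s\le p$. By Poincaré's inequality, the means of $u$ over $Q'$ and $Q$ differ by at most $C2^{j(d/s-1)}\|\nabla u\|_{L^s(Q)}$. Summing this with $s=p$ along nested cubes gives (ii), and hence (iii) for $p\ge2$.

For $p<2$, take $s=1$. For each $t$, the operator
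$$V\colon x\mapsto\big((A_j-A_{j-1})Kx(t+z)\big)_{z\in\Gamma_j}$$
has norm $\lesssim2^{j(d-1)}$ from $\mathcal X$ to $\ell^1(\Gamma_j)$. If $\sigma$ is a vector of independent random signs, then
$$\sum_{z\in\Gamma_j}\|(a_j-a_{j-1})(t+z)\|^2=\mathbb E\|V^*\sigma\|^2\lesssim2^{2j(d-1)}.$$
Integrating over a grid cell gives $\int\|a_j-a_{j-1}\|^2dt\lesssim2^{j(d-2)}$. Since $\|a_0(t)\|\le1$, the triangle inequality gives (iii). ∎

**Proposition 4.2.** *For $n\ge2$,*
$$\mathcal E_{L^{\min\{p,2\}}}(n,1)\lesssim n^{-\min\{1/2,\ \bar p/(2d)\}},$$
*with an additional factor $\log n$ if $\bar p=d$.*

*Proof.* Let $g(x)$ be the mean of $\lfloor n/2\rfloor$ independent copies of $(A_kKx)_+$. Its weight is one. Apply (A.2) at each $t$ and integrate. Lemma 4.1 then gives
$$\mathbb E\sup_x\|f(x)-g(x)\|_{L^{\min\{p,2\}}}\lesssim2^{-k}+\tau_kn^{-1/2}.$$
Choose $2^k$ comparable to $n^{\min\{1/2,\ \bar p/(2d)\}}$. ∎

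### 4.2 Localised and multilevel sampling

A larger weight allows one neuron to use different samples in different regions of space.

**Theorem 4.3** (Direct approximation)**.** *Let $\mathcal Y=H^1(\mathbb T^d)$, $n\ge2^{d+1}$ and $B\ge1$. Then*

(i) $\mathcal E_*(n,B)\lesssim R^{-1}\log^{d+3}R$;

(ii) $\mathcal E_{H^r}(n,B)\lesssim n^{-1/2}+R^{r-1}\log^{d+3}R$ *for $0\le r<1$.*

*Proof.* We repeatedly use the interpolation inequality
$$\|u\|_{H^r}\le\|u\|_{L^2}^{1-r}\|u\|_{H^1}^r.\tag{4.1}$$
In part (ii) we may assume that $R\le n^{1/(1-r)}$. Otherwise, decrease $B$ until equality holds, at which point the claimed bound is already $\lesssim n^{-1/2}$.

Let $C_0$ be a large constant depending on $d$. Suppose first that $B\le2C_0\sqrt{\log R}$. The network from Proposition 4.2 has $L^2$ error $\lesssim n^{-1/d}\log n\lesssim R^{-1}\log^{3/2}R$ and $H^1$ error at most $2$. Both claims then follow from (2.1) and (4.1).

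In the remaining case, let $k$ and $J$ be the largest integers with
$$2^k\le R,\qquad L:=2^J\le\frac B{C_0\sqrt{\log R}}.$$
Then $1\le J\le k$. Since $\tau_k\le(k+1)2^{k(d/2-1)}$, we have
$$\tau_k(nL^d)^{-1/2}\lesssim R^{-1}\log^{1+d/4}R.\tag{4.2}$$
Let $\Pi$ be the Fourier projection onto frequencies of maximum norm at most $2^k$. Write $u:=\Pi Kx$ and $\tilde f(x):=\mathbb E(A_ku)_+$. By Lemma 4.1(i) and (4.1), $\sup_x\|f(x)-\tilde f(x)\|_{H^r}\lesssim R^{r-1}$. It therefore suffices to approximate $\tilde f$.

*Patching samples together.* Let $j\le J$, and let $u^z=\Pi K^zx$, $z\in\Gamma_j$, be formed from independent copies $K^z$ of $K$. Put
$$\Theta:=\sup_x\sum_{z\in\Gamma_j}\|u^z\|^2_{H^1(Q_{j,z})}.$$
The summands are independent quadratic forms in $x$, of rank $\lesssim R^d$ and norm at most $4^d$. The sum of their expectations also has norm at most $4^d$. By (A.3),
$$\mathbb E\Theta\lesssim\log R.\tag{4.3}$$

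Let $\phi_{j,z}$, $z\in\Gamma_j$, be the periodic multilinear hat functions, which form a partition of unity. Sorting the nodes by the parities of their coordinates splits the hats into at most $2^d$ classes with non-overlapping supports. Within a class, $\sum_z\phi_{j,z}(U_z)_+=(\sum_z\phi_{j,z}U_z)_+$.

Suppose that $U_z$ is linear in $u^z$ and $\|U_z\|_{H^1(\operatorname{supp}\phi_{j,z})}\lesssim\|u^z\|_{H^1(Q_{j,z})}$. Since $|\nabla\phi_{j,z}|\lesssim2^j$, it follows that
$$x\mapsto\sum_{z\in\Gamma_j}\phi_{j,z}(U_z)_+\quad\text{is a network of width }2^d\text{ and weight }\lesssim2^j\sqrt\Theta.\tag{4.4}$$
This applies to $U_z=A_ku^z$. It also applies to the constants $A_ju^z(z)$ and $A_{j-1}u^z(z')$, where $|z'-z|_\infty\le2^{-j}$.

Both networks below consist of at most two averages of networks (4.4) for each $j<J$, and at most four for $j=J$. By (4.3), their expected weight is $\lesssim L\sqrt{\log R}$, which is at most $B/3$ if $C_0$ is large. By Markov's inequality, some realisation has weight at most $B$ and error at most three times the expected error. It remains to bound the expected errors.

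*Part (i).* Let $\nu:=\lfloor n/2^{d+1}\rfloor$ and, with all samples independent, put
$$g(x):=\frac1\nu\sum_{i=1}^\nu\sum_{z\in\Gamma_J}\phi_{J,z}\,(A_ku^{z,i})_+.$$
For a bounded function $\eta$,
$$\int\eta\,\big(g(x)-\tilde f(x)\big)=\int_{|t|_\infty\le1/L}\frac{\phi_{J,0}(t)}\nu\sum_{z,i}\eta(z+t)\Big[(A_ku^{z,i}(z+t))_+-\mathbb E(A_ku(z+t))_+\Big]dt.$$
For fixed $t$, the $\nu L^d$ summands are independent. By (A.2) and Lemma 4.1(ii),
$$\mathbb E\sup_x\Big|\int\eta\,\big(g(x)-\tilde f(x)\big)\Big|\lesssim\|\eta\|_{L^\infty}\,\tau_k(\nu L^d)^{-1/2}.$$
Take $\eta=\eta_i$, sum with weights $2^{-i}$ and use (4.2).

*Part (ii).* Put $F_j:=\sum_{z\in\Gamma_j}\phi_{j,z}(A_ju(z))_+$ and $F_{-1}:=0$. Then
$$(A_ku)_+=\sum_{j=0}^J(F_j-F_{j-1})+\sum_{z\in\Gamma_J}\phi_{J,z}\big[(A_ku)_+-(A_Ju(z))_+\big].\tag{4.5}$$
The function $F_{j-1}$ is multilinear on the cells of $\Gamma_j$. Hence, for $j\ge1$,
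$$F_j-F_{j-1}=\sum_{z\in\Gamma_j}\phi_{j,z}\,\mathbb E_{z'}\big[(A_ju(z))_+-(A_{j-1}u(z'))_+\big],\tag{4.6}$$
where $z'\in\Gamma_{j-1}$ is drawn with probability $\phi_{j-1,z'}(z)$. For $j=0$ the second term in the bracket is absent.

Let $\nu_j:=\lfloor2^{-d-3}n/(j+1)^2\rfloor$ for $0\le j\le J+1$. We may assume that $n$ is large, since otherwise $g=0$ will do. As $J\lesssim\log n$, we then have $\nu_j\gtrsim n/(j+1)^2$.

Take expectations in (4.5). Replace the expectation of each bracket in (4.6) by the mean of $\nu_j$ samples of $(K,z')$. Replace the expectation of each bracket in the last sum of (4.5) by the mean of $\nu_{J+1}$ samples of $K$. All samples are independent, also between different nodes. The resulting network has width at most $2^{d+1}\sum_j\nu_j\le n/2$. Denote the sampling errors of the levels by $e_0(x),\dots,e_{J+1}(x)$.

For $j\le J$, Lemma 4.1(ii) shows that Lemma A.1 applies with $m=2^{jd}$ and $\tau\lesssim\tau_j$. Also, $\|\sum_z\beta_z\phi_{j,z}\|_{H^r}\lesssim2^{j(r-d/2)}|\beta|$ by (4.1). Thus
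$$\mathbb E\sup_x\|e_j(x)\|_{H^r}\lesssim2^{j(r-d/2)}\tau_j(j+1)^{3/2}\nu_j^{-1/2}\lesssim2^{j(r-1)}(j+1)^{7/2}n^{-1/2}.$$
Since $r<1$, these terms sum to $O(n^{-1/2})$.

For the last level, fix $t$ with $|t|_\infty\le1/L$. Apply Lemma A.1 to the pairs of functionals $x\mapsto A_ku(z+t)$ and $x\mapsto A_Ju(z)$, $z\in\Gamma_J$. By Lemma 4.1(ii) we can take $\tau\lesssim\tau_k$. Jensen's inequality for the partition of unity, integration over $t$ and (4.2) give
$$\mathbb E\sup_x\|e_{J+1}(x)\|_{L^2}^2\lesssim L^{-d}\,\frac{\tau_k^2\log^3R}{\nu_{J+1}}\lesssim R^{-2}\log^{7+d/2}R.$$
By Poincaré's inequality, the $L^2$ norm of $A_ku-A_Ju(z)$ on $\operatorname{supp}\phi_{J,z}$ is $\lesssim L^{-1}\|\nabla u\|_{L^2(Q_{J,z})}$. This compensates for $|\nabla\phi_{J,z}|\lesssim L$, so
$$\Big\|\sum_{z\in\Gamma_J}\phi_{J,z}\big[(A_ku^z)_+-(A_Ju^z(z))_+\big]\Big\|_{H^1}\lesssim\sqrt\Theta.$$
Hence $\mathbb E\sup_x\|e_{J+1}(x)\|_{H^1}\lesssim\sqrt{\log R}$. Now (4.1) and Hölder's inequality give $\mathbb E\sup_x\|e_{J+1}(x)\|_{H^r}\lesssim R^{r-1}\log^{d+3}R$, which completes the proof. ∎

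### 4.3 Sharp rates

Combining Section 3 with Theorem 4.3 and Remark 2.5 gives the result announced in the introduction.

**Corollary 4.4.** *Let $\mathcal Y=H^1(\mathbb T^d)$, $0\le r<1$ and $\varepsilon>0$. For $n\ge2^{d+1}$, $B\ge1$ and $R=n^{1/d}B$,*
$$\begin{aligned}
R^{-1-\varepsilon}&\lesssim\mathcal E_*(n,B)\lesssim R^{-1}\log^{d+3}R,\\
n^{-1/2-\varepsilon}+R^{r-1-\varepsilon}&\lesssim\mathcal E_{H^r}(n,B)\lesssim n^{-1/2}+R^{r-1}\log^{d+3}R,\\
1&\lesssim\mathcal E_{H^1}(n,B)\le1.
\end{aligned}$$
*All the lower bounds hold for a single function $f$, independent of $n$, $B$, $r$ and $\varepsilon$.*

In particular, the weight that is necessary and sufficient for the Monte-Carlo rate in $H^r$ is
$$B=n^{\frac1{2(1-r)}-\frac1d+o(1)}.$$

For general $p$, Theorem 3.5 and Proposition 4.2 give the following.

**Corollary 4.5.** *Let $\mathcal Y=W^{1,p}(\mathbb T^d)$ with $d\ge3$. Fix $B\ge1$, and allow constants to depend on it.*

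(i) *If $p\le2$, then $\mathcal E_*(n,B)=n^{-1/d+o(1)}$.*

(ii) *If $2<p<d$, then $n^{-1/2+(1/p-1/d)-\varepsilon}\lesssim\mathcal E_*(n,B)\lesssim n^{-p/(2d)}$.*

(iii) *If $p\ge d$, then $\mathcal E_*(n,B)\lesssim n^{-1/2}$, with an additional factor $\log n$ if $p=d$.*

Thus weak-* continuity of the lattice operations does not guarantee a uniform Monte-Carlo rate with bounded weights. In the Sobolev scale the transition occurs at $p=d$, above which point evaluations are bounded, as they are in the sequence and Lipschitz spaces of [5].

**Remark 4.6** (Trained networks)**.** Korolev [5, Section 4.2] asks how minimisers of the regularised training problem relate to the networks in existence theorems. For the uniform error they can be far apart. Let $d\ge3$ and let $f$ be as in Corollary 4.4. With exact data, any minimiser of an empirical loss plus $\lambda\|a\|_{\mathcal M}$, $\lambda>0$, satisfies $\|a\|_{\mathcal M}\le\|f\|_{\mathcal F_1}\le1$, by comparison with an optimal representation of $f$. If the minimiser has $n$ atoms, its uniform $L^2$ error is therefore $\gtrsim n^{-1/d-\varepsilon}$, for any training set. Other networks of the same width achieve $n^{-1/2}$.

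## 5 Summary and conclusions

For $H^1$-valued two-layer networks we have determined the exponents of uniform approximation, jointly in the width and the weight. With bounded weights the exponent is $1/d$, even in the weak-* metric. Growing weights restore the Monte-Carlo rate in every Sobolev norm $H^r$ with $r<1$, and no weights give convergence in $H^1$ itself.

Two points remain open. We have not determined the subpolynomial factors in Corollary 4.4. For $W^{1,p}$ with $2<p<d$, we have shown that the Monte-Carlo rate fails, but our upper and lower exponents differ.

## References

1. A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39 (1993).
2. F. Bach. Breaking the curse of dimensionality with convex neural networks. *J. Mach. Learn. Res.* 18 (2017).
3. W. E, C. Ma and L. Wu. The Barron space and the flow-induced function spaces for neural network models. *Constr. Approx.* 55 (2022).
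4. J. W. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.* 24 (2024).
5. Y. Korolev. Two-layer neural networks with values in a Banach space. *SIAM J. Math. Anal.* 54 (2022). arXiv:2105.02095.
6. J.-Q. Yang and L. Shi. Variation spaces for encoder–decoder neural operators: approximation and generalization. arXiv:2606.01244.
7. R. Liu and J. Shen. Uniform approximation for operator learning on compact sets. arXiv:2610.11709.
8. S. Sonoda, L. Galimberti, Y. Xu, I. Ishikawa and M. Ikeda. Constructive universal approximation by infinite-dimensional neural networks via Gaussian-weighted ridgelet transform. arXiv:2610.24293.
9. J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. *STOC* (2000).
10. S. Yekhanin. Locally decodable codes. *Found. Trends Theor. Comput. Sci.* (2012).
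11. J. Briët, A. Naor and O. Regev. Locally decodable codes and the failure of cotype for projective tensor products. arXiv:1208.0539.
12. R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT* (2016).
13. S. Heinrich. Multilevel Monte Carlo methods. In *Large-Scale Scientific Computing*, Springer, 2001.
14. V. E. Maiorov. On best approximation by ridge functions. *J. Approx. Theory* 99 (1999).
15. M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
16. M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.* 164 (1999).
17. J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8 (2015).

## A Sampling estimates

Let $\sigma_i$ be independent random signs. We use three standard facts.

**Contraction.** For $a_i\in\mathcal X$, the contraction inequality [15, Thm. 4.12] gives
$$\mathbb E\sup_x\Big|\sum_i\sigma_i\langle a_i,x\rangle_+\Big|^2\le4\sum_i\|a_i\|^2.\tag{A.1}$$
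By symmetrisation, for independent random $a_i$ and real numbers $\beta_i$,
$$\mathbb E\sup_x\Big|\sum_i\beta_i\big(\langle a_i,x\rangle_+-\mathbb E\langle a_i,x\rangle_+\big)\Big|^2\le16\sum_i\beta_i^2\,\mathbb E\|a_i\|^2.\tag{A.2}$$

**Concentration** [15, Thm. 4.7]. Suppose that $\sup_x\sum_ih_i(x)^2\le V$. Then $\sup_x|\sum_i\sigma_ih_i(x)|$ deviates from its median by more than $s$ with probability at most $4e^{-s^2/(8V)}$.

**Rudelson's estimate** [16]. Let $W_z$ be independent positive semidefinite operators whose ranks sum to at most $\rho$. If $\|W_z\|\le b$ and $\|\sum_z\mathbb EW_z\|\le b$, then
$$\mathbb E\Big\|\sum_zW_z\Big\|\lesssim b\log(2\rho).\tag{A.3}$$
To obtain this form, condition on the $W_z$ and apply the matrix Khintchine inequality [17, Thm. 4.6.1] on the span of their ranges:
$$\mathbb E_\sigma\Big\|\sum_z\sigma_zW_z\Big\|\lesssim\sqrt{\log(2\rho)}\,\Big\|\sum_zW_z^2\Big\|^{1/2}.$$
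By symmetrisation, $s:=\mathbb E\|\sum_zW_z\|$ satisfies $s\le b+C\sqrt{bs\log(2\rho)}$, which implies (A.3).

**Lemma A.1.** *Let $(a_z,b_z)$, $z=1,\dots,m$, be random pairs of vectors in $\mathcal X$ such that*
$$\|a_z\|,\|b_z\|\le\tau,\qquad\sup_x\sum_z\mathbb E\langle a_z-b_z,x\rangle^2\le\tau^2.$$
*Put $h_z(x):=\langle a_z,x\rangle_+-\langle b_z,x\rangle_+$. Let $h_{z,1},\dots,h_{z,\nu}$ be copies of $h_z$, with all $m\nu$ copies independent. Then*
$$\mathbb E\sup_x\sum_z\Big|\frac1\nu\sum_{i=1}^\nu h_{z,i}(x)-\mathbb Eh_z(x)\Big|^2\lesssim\frac{\tau^2\log^3(2m)}\nu.$$

*Proof.* Let $G_z(x):=\sum_i\sigma_{z,i}h_{z,i}(x)$. By symmetrisation, it suffices to show that $\mathbb E\sup_x\sum_zG_z(x)^2\lesssim\nu\tau^2\log^3(2m)$. Put
$$V:=\sup_x\sum_{z,i}\langle a_{z,i}-b_{z,i},x\rangle^2.$$
Then $\sup_x\sum_{z,i}h_{z,i}(x)^2\le V$. Applying (A.3) for each $i$ gives $\mathbb EV\lesssim\nu\tau^2\log(2m)$.

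Condition on the samples. For $y\in\{0,\pm1\}^m$ with exactly $k$ non-zero entries, let $S_y:=\sup_x|\sum_zy_zG_z(x)|$. By (A.1), $\mathbb E_\sigma S_y^2\lesssim k\nu\tau^2$. There are at most $(2m)^k$ such vectors $y$, so concentration and a union bound give
$$\mathbb E_\sigma\max_yS_y^2\lesssim k\big(\nu\tau^2+V\log(2m)\big).$$
For every $x$, the $k$-th largest of the numbers $|G_z(x)|$ is at most $k^{-1}\max_yS_y$. Hence
$$\mathbb E_\sigma\sup_x\sum_zG_z(x)^2\lesssim\big(\nu\tau^2+V\log(2m)\big)\sum_{k=1}^m\frac1k.$$
Taking the expectation over the samples proves the lemma. ∎
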